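\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\g}{\gamma}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title{Bayesian Ultrahigh-Dimensional Selection under Feedback:\\ A Sharp Threshold for Posterior Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian model selection in a linear model with $p\gg n$ covariates, of which $s_n$ are active. Shang and Li proved posterior consistency for designs that are independent of the errors. We let each covariate vector depend arbitrarily on the earlier responses, and determine what this feedback costs. Under the sparse Riesz condition with spectral ratio $\kappa>1$, and with $\log p=o(s_n)$, the critical separation between the true model and its competitors is $4s_nH(\kappa)$ for an explicit function $H$. Above this level, a size-control prior that does not use $s_n$ gives a consistent posterior. Below it, no prior does, and every other likelihood-based selector fails as well. The order $s_nH(\kappa)+\log p$ is optimal among all selectors. The customary priors can be inconsistent under feedback even when the coefficients diverge. Our consistency theorem covers sub-Gaussian martingale difference errors, contains the theorem of Shang and Li, and reduces to the optimal order $\log p$ when there is no feedback.
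\end{abstract}

\section{Introduction}

Let the pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ be observed one after another from
\begin{equation}\label{model}
y_i=x_i^T\beta^0+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
or $\Y=\X\beta^0+\epsilon$ in matrix form, where $p\ge n$. The support $\g^0$ of $\beta^0$ has $s_n\ge1$ elements, and $\psi_n$ is the smallest absolute value of a nonzero coefficient. We wish to recover $\g^0$ when $x_i$ may depend on $y_1,\ldots,y_{i-1}$. Such feedback occurs in autoregression, control and sequential experimentation.

Without feedback, the frequentist problem is well understood. For well-conditioned designs, $n\psi_n^2$ has to be of order at least $\log p$, and subset selection succeeds at this order; see \cite{W09,SPZ12,GA25}.

On the Bayesian side one asks for posterior consistency, meaning that the posterior probability of $\g^0$ tends to one. Shang and Li \cite[Theorem 3.2]{SL13} obtained it for exponentially large $p$, with a prior that excludes models of size above $t_n$. Their result is uniform over $t_n\in[s_n,r_n]$ and needs $n\psi_n^2\gg r_n\log p$. Later work treated many other priors and brought the signal requirement down to the order $\log p$; see \cite{NH14,CSV15,YWJ16,JS19,R22,LL26}. These analyses condition on $\X$, which is not possible under feedback. Selection results for time series, such as \cite{I20,GKM21}, use stationarity or weak dependence to make the sample Gram matrices converge. The adaptive model of \cite{CLTZ26} is of another kind, since there the signal and the noise are chosen after $\X$.

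For general feedback, the closest work concerns estimation. Lai and Wei \cite{LW82} and Abbasi-Yadkori et al.\ \cite{APS11} bounded the least squares error by a log-determinant. Lattimore \cite{L23} and Khamaru et al.\ \cite{KDLMW21} showed that even the error in one coefficient can grow with the dimension, and Lin et al.\ \cite{LYGKZ23} reduced this loss when most covariates are i.i.d. These results determine orders of magnitude. We are not aware of a published sharp selection threshold under general feedback, or of a posterior that attains one.

In this paper we provide both. The cost of feedback is described by
\begin{equation}\label{H}
H(\kappa)=\inf_{\tau>0}\ \bigl(\sqrt{1+\kappa\tau}-\sqrt\tau\bigr)^2\,\frac{\tau-1-\log\tau}{(\tau-1)^2},\qquad\kappa\ge1,
\end{equation}
where the last fraction is $1/2$ at $\tau=1$. Suppose that the Gram matrices of small models are determined before the experiment up to a factor $\kappa$. Designs without feedback have $\kappa=1$, and under the sparse Riesz condition $\kappa$ can be taken as the ratio of the two spectral bounds. Let $\Delta_n$ be the separation per omitted variable, defined in (\ref{Delta}) below. We show that a suitable prior is consistent once
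\[
\sqrt{\Delta_n}\ge(2+\alpha)\sqrt{s_nH(\kappa)}+C\sqrt{\log(\kappa p)}
\]
for some fixed $\alpha>0$. We also show that no prior can lower the constant $2$ or replace $H$ by a smaller function. Since $H(1)=0$, the best known order for fixed designs is a special case.

Section \ref{sec:model} describes the sampling scheme and the hierarchical model. Section \ref{sec:main} gives the consistency theorem, the prior attaining the threshold, and the lower bounds. Section \ref{sec:conc} discusses what remains open. The proofs are collected in the appendix.

\section{A hierarchical model with sequentially generated covariates}\label{sec:model}

We identify a model with a subset $\g$ of $\{1,\ldots,p\}$. The matrix $\X_\g$ consists of the columns indexed by $\g$, and $\PP_\g$ is the orthogonal projection onto their span. For a $p\times p$ matrix, the subscript $\g$ indicates a principal submatrix. We write $\preceq$ for the positive semidefinite order, and $\lambda_-$, $\lambda_+$ for the extreme eigenvalues.

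For each $n$ there is a filtration $\mathcal F_0\subset\cdots\subset\mathcal F_n$ such that $\epsilon_i$ is $\mathcal F_i$-measurable and $x_i$ is \emph{predictable}, that is, $\mathcal F_{i-1}$-measurable. The rule generating the $x_i$ is unknown. A design without feedback is one for which all of $\X$ is $\mathcal F_0$-measurable.

We analyze the data with the hierarchical model of \cite{SL13}. Its working likelihood is Gaussian with variance $\sigma^2$, and its priors are
\[
\beta_\g|\g,\sigma^2\sim N(0,\sigma^2\Sigma_\g),\qquad\beta_{\g^c}=0,\qquad1/\sigma^2\sim\chi^2_\nu,\qquad p(\g)=\pi_\g I(|\g|\le t_n).
\]
Here $\Sigma=\mathrm{diag}(c_1,\ldots,c_p)$, the $c_j$ and $\pi_\g$ are positive, and $\nu$ is fixed. Put $\mathbf W_\g=\I+\Sigma_\g^{1/2}\X_\g^T\X_\g\Sigma_\g^{1/2}$ and
\begin{gather*}
R_\g=\|(\I-\PP_\g)\Y\|^2,\qquad\widetilde R_\g=\min_b\bigl\{\|\Y-\X_\g b\|^2+b^T\Sigma_\g^{-1}b\bigr\}\ge R_\g,\\
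\pen(\g)=\log\det\mathbf W_\g-2\log\pi_\g.
\end{gather*}
With $\Z=(\Y,\X)$, the posterior of a model of size at most $t_n$ is
\begin{equation}\label{post}
p(\g|\Z)\propto e^{-\pen(\g)/2}\,(1+\widetilde R_\g)^{-(n+\nu)/2}.
\end{equation}
We also consider the empirical Bayes version in which $\sigma^2$ is held at an estimate:
\begin{equation}\label{post2}
\widehat p(\g|\Z)\propto\exp\Bigl\{-\frac{\pen(\g)}2-\frac{\widetilde R_\g}{2\widehat\sigma^2}\Bigr\},\qquad\widehat\sigma^2=\frac1n\min_{|\g|\le t_n}R_\g.
\end{equation}

Let $r_n\ge s_n$ be an upper bound for $t_n$. We measure the signal by the degree of separation of \cite{SPZ12}, scaled as
\begin{equation}\label{Delta}
\Delta_n=\min_{|\g|\le r_n,\ \g^0\not\subset\g}\frac{\|(\I-\PP_\g)\X\beta^0\|^2}{\sigma_0^2\,|\g^0\backslash\g|},
\end{equation}
where $\sigma_0^2$ is the true error variance.

\section{Main results}\label{sec:main}

The function $H$ satisfies
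\begin{equation}\label{Hbounds}
\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^2\le H(\kappa)\le\min\bigl\{(\sqrt\kappa-1)^2,\ 2\log(1+\kappa)\bigr\};
\end{equation}
see Lemma \ref{lem:H}. Thus $H(1)=0$, and $H(\kappa)\sim(\kappa-1)^2/4$ as $\kappa\downarrow1$. The same lemma gives $H(\kappa)\sim\log\kappa$ as $\kappa\to\infty$.

\subsection{When the separation is above the threshold}
\renewcommand{\theAssumption}{A.\arabic{Assumption}}

\begin{Assumption}\label{A1}
For constants $\sigma_0,K>0$ and all $i$,
\[
E(\epsilon_i|\mathcal F_{i-1})=0,\qquad E(\epsilon_i^2|\mathcal F_{i-1})=\sigma_0^2,\qquad E\bigl(e^{\epsilon_i^2/(K\sigma_0^2)}\big|\mathcal F_{i-1}\bigr)\le2.
\]
\end{Assumption}

\begin{Assumption}\label{A2}
There are numbers $\kappa_n\ge1$ and an $\mathcal F_0$-measurable positive semidefinite $p\times p$ matrix $\Gamma$ such that, with probability tending to one,
\begin{equation}\label{sandwich}
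\Gamma_\g\preceq\X_\g^T\X_\g\preceq\kappa_n\Gamma_\g\qquad\text{for all }|\g|\le2r_n.
\end{equation}
Moreover $r_nL_n=o(n)$, where $L_n=\log(\kappa_np)$.
\end{Assumption}

Fix a constant $C_0$ and positive sequences $a_n\le b_n$. Let $\mathcal H_n$ be the set of hyperparameters $(t_n,\Sigma,\pi)$ with $s_n\le t_n\le r_n$ that satisfy, at the observed design,
\begin{gather}
\pen(\g)-\pen(\g^0)\ge a_n|\g\backslash\g^0|-b_n|\g^0\backslash\g|\qquad\text{for }|\g|\le t_n,\label{pen}\\
\|\beta^0\|^2+n/\lambda_-(\X_{\g^0}^T\X_{\g^0})\le C_0\min_jc_j.\label{slab}
\end{gather}
So a false variable is charged at least $a_n$, dropping a true variable saves at most $b_n$, and the slab is wide enough to cover $\beta^0$.

\begin{Assumption}\label{A3}
For a fixed $\alpha\in(0,1]$,
\[
\sqrt{a_n}\ge(1+\alpha)\sqrt{s_nH(\kappa_n)}+C_*\alpha^{-1}\sqrt{L_n},
\]
where the constant $C_*$, specified in the proof, depends only on $K$. With probability tending to one,
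\begin{equation}\label{signal}
\sqrt{\Delta_n}\ge(1+\alpha)\sqrt{b_n}+\sqrt{s_nH(\kappa_n)}.
\end{equation}
\end{Assumption}

\begin{Remark}
\rm Without feedback, (\ref{sandwich}) holds for every design, with $\Gamma=\X^T\X$ and $\kappa_n=1$. The case $\kappa_n\to1$ is a sparse form of the stability condition of \cite{LW82}. Under arbitrary feedback, (\ref{sandwich}) holds with $\Gamma=n\I$ under the sparse Riesz condition of \cite{ZH08}, which we normalize as
\begin{equation}\label{riesz}
\I\preceq n^{-1}\X_\g^T\X_\g\preceq\kappa_n\I\qquad\text{for all }|\g|\le2r_n.
\end{equation}
In that case $\Delta_n\ge n\psi_n^2/\sigma_0^2$. Only the final design matrix is restricted. Nothing is assumed about the conditional distribution of an individual $x_i$.
\end{Remark}

\begin{Theorem}\label{thm1}
Let Assumptions \ref{A1}--\ref{A3} hold. Then, with probability tending to one,
\[
\widehat p(\g^0|\Z)\ge1-2p^{-3}\qquad\text{simultaneously for all hyperparameters in }\mathcal H_n.
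\]
If also $s_nb_n=o(n)$, the same holds for the fully Bayesian posterior $p(\g^0|\Z)$.
\end{Theorem}

\begin{Proposition}\label{prop:SL}
For Gaussian errors independent of $\X$, Assumptions A.1--A.3 of \cite{SL13} imply all conditions of Theorem \ref{thm1} with $\kappa_n=1$, including $s_nb_n=o(n)$. With probability tending to one, $\mathcal H_n$ contains all the hyperparameters allowed there.
\end{Proposition}

Theorem \ref{thm1} therefore contains the main theorem of \cite{SL13}. For $\kappa_n=1$ and $b_n\asymp\log p$ it asks only that $\Delta_n\ge C\log p$. This is the order known from, for example, \cite{YWJ16}. The new content lies in $\kappa_n>1$, and it rests on the following inequality.

\begin{Proposition}\label{prop:dev}
Let Assumption \ref{A1} hold, and let $\Gamma\succeq0$ be $\mathcal F_0$-measurable. Let $B\subsetneq U$ be fixed models and $k=|U\backslash B|$. For $\kappa\ge1$ and $z>0$, the probability that both $\Gamma_U\preceq\X_U^T\X_U\preceq\kappa\Gamma_U$ and
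\[
\sigma_0^{-1}\|(\PP_U-\PP_B)\epsilon\|>\sqrt{|U|H(\kappa)}+2\sqrt{k\log(1+\kappa|U|)}+\sqrt{Cz}
\]
hold is at most $e^{-z}$. The constant $C$ depends only on $K$.
\end{Proposition}

The inequality of \cite{APS11} controls the larger quantity $\|\PP_U\epsilon\|$, and would give a multiple of $\log(1+\kappa)$ in place of $H(\kappa)$. That has the right order when $\kappa$ stays away from one. It does not vanish at $\kappa=1$, and it does not give the exact threshold.

\subsection{A quadratic size-control prior}

The charge $a_n$ has to grow with the unknown $s_n$. This happens automatically if the logarithm of the prior is quadratic in the model size. We take
\begin{equation}\label{prior}
t_n=r_n,\qquad c_j=p^2,\qquad\pi_\g\propto\exp\Bigl\{-\frac{1+\alpha}4H(\kappa_n)|\g|^2-AL_n|\g|\Bigr\}.
\end{equation}

\begin{Theorem}\label{thm2}
Let Assumption \ref{A1} hold, and suppose $r_nL_n=o(n)$ and $\|\beta^0\|\le p$. For each $\alpha\in(0,1]$ there are constants $A$ and $C$, depending only on $(\alpha,K)$, with the following property. If (\ref{riesz}) and
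\begin{equation}\label{upper}
\sqrt{\Delta_n}\ge(2+\alpha)\sqrt{s_nH(\kappa_n)}+C\sqrt{L_n}
\end{equation}
hold with probability tending to one, then the prior (\ref{prior}) gives $\widehat p(\g^0|\Z)\to1$ in probability. If also $s_n^2H(\kappa_n)=o(n)$, it gives $p(\g^0|\Z)\to1$ in probability.
\end{Theorem}

The prior uses $r_n$ and $\kappa_n$, but not $s_n$, $\psi_n$ or $\sigma_0$. The proof shows slightly more than is stated. Whatever the probability of (\ref{riesz}) and (\ref{upper}) may be, the probability that they hold while $\g^0$ receives posterior mass below $1-2p^{-3}$ tends to zero.

\subsection{When the separation is below the threshold}
\renewcommand{\theAssumption}{B.\arabic{Assumption}}
\setcounter{Assumption}{0}

In this subsection $s_n$ is an upper bound on the true model size. An \emph{experiment} consists of a vector $\beta^0$ with $1\le|\g^0|\le s_n$ and $\|\beta^0\|\le n$, together with a predictable design rule. Each $\epsilon_i$ is $N(0,1)$ and independent of $\mathcal F_{i-1}$. The risk of a selector $\widehat\g$ at separation $\Delta$ is
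\[
\mathcal R_n(\widehat\g,\Delta)=\sup\Pr\bigl(\widehat\g\ne\g^0,\ \text{(\ref{riesz}) holds},\ \Delta_n\ge\Delta\bigr),
\]
where the supremum runs over all experiments and $\Delta$ may depend on $n$.

We call $\widehat\g$ \emph{likelihood-based} if it depends on the data only through $(\X,\X^T\Y,\Y^T\Y)$. This covers every selector derived from a posterior under the Gaussian likelihood, even with a prior that depends on $\X$. It also covers (\ref{post2}), information criteria and penalized least squares.

\begin{Assumption}\label{B1}
The sequence $\kappa_n>1$ is bounded, $r_n\ge s_n\to\infty$, and $r_n\log p=o(n\delta_n^2)$, where $\delta_n=(\kappa_n-1)/(\kappa_n+1)$.
\end{Assumption}

The last condition guarantees that matrices satisfying (\ref{riesz}) exist.

\begin{Theorem}\label{thm3}
Let Assumption \ref{B1} hold and fix $\alpha\in(0,1]$. Then $\liminf_n\mathcal R_n(\widehat\g,\Delta)\ge1/2$ in each of the following cases.
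\begin{enumerate}[(i).]
\item $\kappa_n=\kappa$ is fixed, $\Delta\le(4-\alpha)s_nH(\kappa)$, and $\widehat\g$ is likelihood-based.
\item $\Delta\le\max\{(4-\alpha)s_n\delta_n^2,\ \frac12\log p\}$, and $\widehat\g$ is arbitrary.
\item $\kappa_n=\kappa$ is fixed and exceeds an absolute constant $\kappa_0$, $s_n^2=o(n)$, $\Delta\le\frac12s_n\log\kappa$, and $\widehat\g$ is arbitrary. Here the selector may also be told the design rule.
\end{enumerate}
\end{Theorem}

Theorem \ref{thm2} applies along every sequence of experiments, so it bounds $\mathcal R_n$. Hence, for fixed $\kappa>1$ and $\log p=o(s_n)$, the threshold for posterior consistency is exactly
\[
\Delta=4s_nH(\kappa).
\]
It is attained by (\ref{post2}), and also by (\ref{post}) when $s_n^2=o(n)$.

Part (ii) and (\ref{Hbounds}) show that no selector of any kind improves the order $s_nH(\kappa_n)+\log p$. Under Assumption \ref{B1}, the fixed-design order therefore survives if and only if $s_n(\kappa_n-1)^2=O(\log p)$. If $\kappa_n\to1$ and $\log p=o(s_n\delta_n^2)$, even the constant is optimal among all selectors. Part (iii) shows that the growth of $H$ like $\log\kappa$ is unavoidable for all selectors too. Its proof adapts the construction of \cite{L23,KDLMW21}.

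Our last result shows that the customary priors do have to be changed.

\begin{Proposition}\label{prop:fail}
Let Assumption \ref{B1} hold with fixed $\kappa>1$. Take $t_n\ge s_n$, $c_j=c\ge n^2$ and $\pi_\g\propto p^{-A|\g|}$ for a fixed $A\ge0$. If $\log(cp)=o(s_n)$, there are experiments in which (\ref{riesz}) holds almost surely, every nonzero coefficient equals $\sqrt n$, and $p(\g^0|\Z)\to0$ in probability.
\end{Proposition}

\section{Conclusions}\label{sec:conc}

Feedback adds a term $s_nH(\kappa)$ to the familiar $\log p$ in the separation needed for selection. When this term dominates, the threshold for posterior consistency is $4s_nH(\kappa)$. It is reached within the model of \cite{SL13} by making the logarithm of the size prior quadratic.

Three questions remain. We have not optimized the constant in front of $\log p$, so we claim only the order when $s_nH(\kappa)=O(\log p)$. For fixed $\kappa$, we do not know the exact constant for selectors that are not likelihood-based. Finally, the fully Bayesian statement in Theorem \ref{thm2} uses $s_n^2H(\kappa_n)=o(n)$, and beyond this range we estimate $\sigma^2$ instead. It would be useful to have a prior on $\sigma^2$ that serves the same purpose.

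\section*{APPENDIX: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We begin with two lemmas. For $\kappa\ge1$, $\tau>0$, $x\in[1,\kappa]$ and $y\in[0,\kappa]$, define
\begin{gather*}
\omega(x)=1+\kappa-\frac\kappa x,\qquad q(x)=\frac1x-\frac1{\omega(x)},\qquad f_\tau(y)=\frac{\kappa-y}{y+\tau(\kappa-y)},\\
\mu(\tau)=\frac{(\sqrt{1+\kappa\tau}-\sqrt\tau)^2}\kappa,\qquad I_j(\tau)=\int_0^\kappa f_\tau(y)^j\,dy\quad(j=1,2).
\end{gather*}
The function $\omega$ maps $[1,\kappa]$ increasingly onto itself. The function $f_\tau$ is nonnegative and strictly decreasing, with
\begin{equation}\label{finv}
\frac1{f_\tau(y)}=\tau-1+\frac\kappa{\kappa-y},\qquad y<\kappa.
\end{equation}
Integration gives $I_1(\tau)=\kappa(\tau-1-\log\tau)/(\tau-1)^2$. Hence $H(\kappa)=\inf_\tau\mu(\tau)I_1(\tau)$.

\begin{lemma}\label{lem:H}
\begin{enumerate}[(i).]
\item For every $\tau>0$, $0\le q\le\mu(\tau)f_\tau$ on $[1,\kappa]$.
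\item If $\kappa>1$, there are $\tau>0$ and $x_*\in(1,\kappa)$ such that $f_\tau(x_*)=I_2(\tau)/I_1(\tau)$ and $H(\kappa)=q(x_*)I_1(\tau)^2/I_2(\tau)$.
\item The bounds (\ref{Hbounds}) hold, and $H(\kappa)\sim\log\kappa$ as $\kappa\to\infty$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:H}}

(i) With $\omega=\omega(x)$ we have
\[
q(x)=\frac{(\omega-1)(\kappa-\omega)}{\kappa\omega},\qquad f_\tau(x)=\frac{\kappa-\omega}{1+\tau(\kappa-\omega)}.
\]
Thus $q\ge0$, and by the inequality of arithmetic and geometric means,
\[
q(x)=\frac{f_\tau(x)}\kappa\Bigl(1+\kappa\tau+\tau-\tau\omega-\frac{1+\kappa\tau}\omega\Bigr)\le\mu(\tau)f_\tau(x).
\]
Equality holds if $\omega(x)=\omega_\tau:=\sqrt{\kappa+1/\tau}$.

(ii) The product $\mu I_1$ tends to infinity as $\tau\to0$. As $\tau\to\infty$ it equals $(\sqrt\kappa-1)^2\{1-\tau^{-1}\log\tau+O(\tau^{-1})\}$, so it approaches its limit from below. It therefore has a minimizer $\tau\in(0,\infty)$. Since $\partial f_\tau/\partial\tau=-f_\tau^2$, the minimizer satisfies $\mu'I_1=\mu I_2>0$. Differentiation gives
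\[
\mu'(\tau)=\frac{(\omega_\tau-1)(\kappa-\omega_\tau)}{\kappa\omega_\tau}.
\]
Hence $1<\omega_\tau<\kappa$, and $\omega_\tau=\omega(x_*)$ for some $x_*\in(1,\kappa)$. By the formula for $q$ and the equality case in (i), $\mu'=q(x_*)=\mu f_\tau(x_*)$. Both identities now follow from $\mu'I_1=\mu I_2$.

(iii) Letting $\tau\to\infty$ gives $H\le(\sqrt\kappa-1)^2$. From $f_\tau(y)\le1/(\tau+y/\kappa)$ we get $H\le(1+\kappa\tau)\log(1+1/\tau)$. The choice $\tau=1/\kappa$ gives $H\le2\log(1+\kappa)$, and $\tau=1/(\kappa\log\kappa)$ gives $H\le(1+o(1))\log\kappa$.

For the lower bounds, (i) and monotonicity give $\mu I_1\ge\mu xf_\tau(x)\ge xq(x)$ for every $x\in[1,\kappa]$. Moreover
\begin{equation}\label{x0}
x_0q(x_0)=\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^2\qquad\text{for }x_0=\frac{2\kappa}{1+\kappa}.
\end{equation}
Finally $H\ge\int_1^\kappa q\ge\log\kappa-3$, because $\omega\ge1$ everywhere and $\omega(x)\ge\kappa/2$ for $x\ge2$. \hfill$\Box$

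\begin{lemma}\label{lem:mean}
Let $\X_1$ and $V$ be $n\times d$ and $n\times k$ matrices with predictable rows. Suppose the Gram matrix $G$ of $(\X_1,V)$ satisfies $\I\preceq G\preceq\kappa\I$ almost surely. Let $\PP$ and $\PP_1$ project onto the column spaces of $(\X_1,V)$ and $\X_1$. If $\xi_1,\ldots,\xi_n$ are martingale differences with conditional variances at most one, then for every $\eta>0$,
\[
E\|(\PP-\PP_1)\xi\|\le\sqrt{1+\eta}\,\Bigl\{\sqrt{dH(\kappa)}+\sqrt{2k\log(1+\kappa/\eta)}\Bigr\}.
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:mean}}

Step I uses the matrix inequality behind the Kantorovich inequality; see \cite{MO90}. Step III is the recursion of \cite{LW82}, with $f_\tau$ in place of the inverse.

\textbf{Step I}: \emph{a deterministic bound.} Put
\begin{gather*}
\Omega=\I+\eta^{-1}VV^T,\qquad M=\X_1^T\X_1,\qquad\widetilde M=\X_1^T\Omega^{-1}\X_1,\\
\widetilde m=\X_1^T\Omega^{-1}\xi,\qquad\rho^2=\xi^T(\I-\Omega^{-1})\xi,
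\end{gather*}
and note that $\I-\Omega^{-1}=V(V^TV+\eta\I)^{-1}V^T$. Append $k$ rows, equal to $\sqrt\eta\,\I$ for $V$ and to zero for $\X_1$ and $\xi$. Mark the augmented objects by a bar. With $g=V^T(\I-\PP_1)\xi$ and $S=V^T(\I-\PP_1)V\succeq\I$,
\[
\|(\PP-\PP_1)\xi\|^2=g^TS^{-1}g\le(1+\eta)g^T(S+\eta\I)^{-1}g=(1+\eta)\|(\bar\PP-\bar\PP_1)\bar\xi\|^2.
\]
The projection of $\bar\xi$ onto the columns of $\bar V$ has norm $\rho$. The residual $\xi'$ satisfies $\bar V^T\xi'=0$ and $\bar\X_1^T\xi'=\widetilde m$. Since $\widetilde M^{-1}$ is the leading $d\times d$ block of $\bar G^{-1}$,
\[
\|(\bar\PP-\bar\PP_1)\xi'\|^2=\widetilde m^T(\widetilde M^{-1}-M^{-1})\widetilde m.
\]
From $\bar G\succeq G\succeq\I$ and $\Omega\succeq\I$ we get $\I\preceq\widetilde M\preceq M\preceq\kappa\I$. The spectral bounds on $G$ also give
\[
G+\kappa\bar G^{-1}\preceq G+\kappa G^{-1}\preceq(1+\kappa)\I.
\]
The leading block of this inequality reads $M\preceq\omega(\widetilde M)$, so that $\widetilde M^{-1}-M^{-1}\preceq q(\widetilde M)$. Therefore
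\begin{equation}\label{step1}
\|(\PP-\PP_1)\xi\|\le\sqrt{1+\eta}\,\bigl\{\rho+\|q(\widetilde M)^{1/2}\widetilde m\|\bigr\}.
\end{equation}

\textbf{Step II}: \emph{reduction to a martingale.} Let $T$ be the inverse of the lower triangular Cholesky factor of $\Omega$. Then $T^TT=\Omega^{-1}\preceq\I$ and $0<T_{ii}\le1$. The $i$th row of $T$ depends only on the first $i$ rows of $V$. Thus $\widetilde\X=T\X_1$ has predictable rows, and $\widetilde\X^T\widetilde\X=\widetilde M$.

Write $T\xi=\zeta+\chi$. Here $\zeta_i=T_{ii}\xi_i$ is a martingale difference with conditional variance at most one, and $\chi_i=\sum_{l<i}T_{il}\xi_l$ is predictable. Since $\rho^2=\|\xi\|^2-\|T\xi\|^2$ and $E\zeta^T\chi=0$,
\begin{equation}\label{step2}
E\rho^2+E\|\chi\|^2=E\sum_i(1-T_{ii}^2)\xi_i^2\le E\sum_i\log T_{ii}^{-2}=E\log\det\Omega\le k\log(1+\kappa/\eta).
\end{equation}
Also $\widetilde m=\widetilde\X^T(\zeta+\chi)$ and $xq(x)\le1$, so
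\begin{equation}\label{step2b}
\|q(\widetilde M)^{1/2}\widetilde m\|\le\|q(\widetilde M)^{1/2}\widetilde\X^T\zeta\|+\|\chi\|.
\end{equation}

\textbf{Step III}: \emph{the recursion.} Fix $\tau$, and put $f=f_\tau$ and $F(y)=\int_0^yf$. Matrix inversion reverses the positive definite order. Applying this fact twice in (\ref{finv}) shows that $f(N_1)\succeq f(N_2)$ whenever $0\preceq N_1\preceq N_2\prec\kappa\I$. By continuity this extends to $N_2\preceq\kappa\I$.

Let $z_i^T$ be the rows of $\widetilde\X$, and set $M_i=\sum_{l\le i}z_lz_l^T$ and $m_i=\sum_{l\le i}z_l\zeta_l$. The matrix $M_i$ is predictable and $M_i\preceq\kappa\I$. Hence
\begin{align*}
E\{m_i^Tf(M_i)m_i|\mathcal F_{i-1}\}&\le m_{i-1}^Tf(M_i)m_{i-1}+z_i^Tf(M_i)z_i\\
&\le m_{i-1}^Tf(M_{i-1})m_{i-1}+\int_0^1z_i^Tf(M_{i-1}+vz_iz_i^T)z_i\,dv\\
&=m_{i-1}^Tf(M_{i-1})m_{i-1}+\tr F(M_i)-\tr F(M_{i-1}).
\end{align*}
Summing over $i$ gives $E\,m_n^Tf(\widetilde M)m_n\le E\,\tr F(\widetilde M)\le dI_1(\tau)$. By Lemma \ref{lem:H}(i) and minimization over $\tau$,
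\[
E\|q(\widetilde M)^{1/2}\widetilde\X^T\zeta\|^2\le dH(\kappa).
\]
Together with (\ref{step1})--(\ref{step2b}) and the Cauchy--Schwarz inequality, this proves the lemma. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:dev}}

We convert Lemma \ref{lem:mean} into a tail bound by conditioning on the bad event, in the manner of Marton \cite{M96}. We may take $\sigma_0=1$. By Assumption \ref{A1} and \cite[Propositions 2.5.2 and 2.7.1]{V18}, there is a constant $C_K$ such that
\begin{align*}
\log E(e^{u\epsilon_i}|\mathcal F_{i-1})&\le C_Ku^2&&(u\in\mathbb R),\\
\log E(e^{u(\epsilon_i^2-1)}|\mathcal F_{i-1})&\le C_Ku^2&&(0\le u\le1/C_K).
\end{align*}

Let $\mathcal A$ be the event in the statement with $C=8C_K$, and suppose $\Pr(\mathcal A)>0$. Put $\Q=\Pr(\cdot|\mathcal A)$, $N_i=\Pr(\mathcal A|\mathcal F_i)$ and $D_i=E_\Q\{\log(N_i/N_{i-1})|\mathcal F_{i-1}\}$. Each $D_i$ is a conditional relative entropy, and so is nonnegative. Since $N_n=1$ under $\Q$, Jensen's inequality gives
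\[
\sum_iE_\Q D_i=E_\Q\log(1/N_0)\le\log\{1/\Pr(\mathcal A)\}.
\]
For $\mathcal F_i$-measurable $g$ we have the entropy inequality
\[
E_\Q(g|\mathcal F_{i-1})\le D_i+\log E_\Pr(e^g|\mathcal F_{i-1}).
\]

Let $\bar\epsilon_i$ and $v_i$ be the mean and variance of $\epsilon_i$ given $\mathcal F_{i-1}$ under $\Q$. Taking $g=u\epsilon_i$ and optimizing over $u$ gives $\bar\epsilon_i^2\le4C_KD_i$. Taking $g=u(\epsilon_i^2-1)$ gives $u(v_i-1)\le D_i+C_Ku^2$ for $0\le u\le1/C_K$. If $v_i>1$, the choice $u=\min\{v_i-1,1\}/(2C_K)$ yields
\[
(\sqrt{v_i}-1)^2\le\min\{(v_i-1)^2,\ v_i-1\}\le4C_KD_i.
\]
The variables $\xi_i=(\epsilon_i-\bar\epsilon_i)/\max\{1,\sqrt{v_i}\}$ are martingale differences under $\Q$, with conditional variances at most one. They satisfy
\begin{equation}\label{coupling}
E_\Q\|\epsilon-\xi\|^2=\sum_iE_\Q\bigl\{\bar\epsilon_i^2+(\sqrt{v_i}-1)_+^2\bigr\}\le C\log\{1/\Pr(\mathcal A)\}.
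\end{equation}

Under $\Q$ we have $\Gamma_U\preceq\X_U^T\X_U\preceq\kappa\Gamma_U$ almost surely. Apply the Gram--Schmidt procedure for the semi-inner product $\Gamma_U$ to the coordinate vectors, taking those in $B$ first. Discard the null vectors, which $\X_U$ maps to zero. This change of basis is $\mathcal F_0$-measurable. It turns $\X_U$ into a pair $(\X_1,V)$ as in Lemma \ref{lem:mean}, with at most $|B|$ and $k$ columns, and with $\PP_1=\PP_B$ and $\PP=\PP_U$.

Apply that lemma under $\Q$, conditionally on the numbers of columns, with $\eta=1/|U|$. Since $(1+\eta)|B|\le|U|$ and $1+\eta\le2$, we get
\[
E_\Q\|(\PP_U-\PP_B)\xi\|\le e_0:=\sqrt{|U|H(\kappa)}+2\sqrt{k\log(1+\kappa|U|)}.
\]
By the definition of $\mathcal A$ and (\ref{coupling}),
\[
e_0+\sqrt{Cz}\le E_\Q\|(\PP_U-\PP_B)\epsilon\|\le e_0+\sqrt{C\log\{1/\Pr(\mathcal A)\}}.
\]
Hence $\Pr(\mathcal A)\le e^{-z}$. \hfill$\Box$

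\subsection*{Proof of Theorem \ref{thm1}}

For $|\g|\le r_n$ write $j=|\g^0\backslash\g|$, $k=|\g\backslash\g^0|$ and $U=\g\cup\g^0$. Apply Proposition \ref{prop:dev} to the pairs $(\g^0,U)$, $(\g,U)$ and $(\emptyset,U)$, omitting pairs of equal models. Take $z=2k\log p$, $2(j+k)\log p$ and $2(k+1)\log p$, respectively. At most $p^m$ models differ from $\g^0$ in $m$ places, so the exceptional probabilities add up to $O(1/p)$.

We have $|U|=s_n+k$, $H(\kappa_n)\le2L_n$ and $\log(1+\kappa_n|U|)\le2L_n$. Put $u=\sqrt{s_nH(\kappa_n)}$ and $\ell=C_1\sqrt{L_n}$, where $C_1\ge1$ is large enough and depends only on $K$. Outside the exceptional events, (\ref{sandwich}) implies that for all $|\g|\le r_n$,
\begin{equation}\label{noise}
\begin{gathered}
\|(\PP_U-\PP_{\g^0})\epsilon\|\le\sigma_0\sqrt k\,(u+\ell),\qquad\|(\PP_U-\PP_\g)\epsilon\|\le\sigma_0(u+\ell\sqrt{j+k}),\\
\|\PP_U\epsilon\|\le\sigma_0\ell\sqrt{r_n}.
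\end{gathered}
\end{equation}
The variables $\epsilon_i^2-\sigma_0^2$ are martingale differences with bounded variances. Thus $|\|\epsilon\|^2-n\sigma_0^2|\le n^{3/4}$ with probability tending to one.

From now on we work on the event where this bound, (\ref{noise}) and (\ref{signal}) hold. Every $o(1)$ below is deterministic, and uniform over $\g$ and $\mathcal H_n$. Set $C_*=6C_1$. Assumption \ref{A3} then gives
\begin{equation}\label{ab}
a_n\ge(1+\alpha)^2(u+\ell)^2+16\ell^2/\alpha^2,\qquad b_n\ge36\ell^2/\alpha^2.
\end{equation}

Since $U\supset\g^0$ and $r_nL_n=o(n)$, we have $R_U=\|\epsilon\|^2-\|\PP_U\epsilon\|^2=n\sigma_0^2(1+o(1))$. Also $\min_UR_U\le n\widehat\sigma^2\le R_{\g^0}$, so $\widehat\sigma^2=\sigma_0^2(1+o(1))$. Inserting the least squares estimate into the definition of $\widetilde R_{\g^0}$ and using (\ref{slab}), we get for large $n$
\[
\widetilde R_{\g^0}-R_{\g^0}\le\frac2{\min_lc_l}\Bigl\{\|\beta^0\|^2+\frac{\|\PP_{\g^0}\epsilon\|^2}{\lambda_-(\X_{\g^0}^T\X_{\g^0})}\Bigr\}\le2C_0.
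\]

Fix $\g\ne\g^0$ with $|\g|\le t_n$. Put $J_1=(\widetilde R_{\g^0}-R_U)/\sigma_0^2$ and $J_2=(R_\g-R_U)/\sigma_0^2$. Both are nonnegative, and by (\ref{noise}),
\begin{equation}\label{J1}
J_1\le k(u+\ell)^2+2C_0/\sigma_0^2.
\end{equation}
Next, $\sigma_0\sqrt{J_2}=\|(\I-\PP_\g)\X\beta^0+(\PP_U-\PP_\g)\epsilon\|$. If $j\ge1$, then (\ref{signal}), (\ref{noise}) and (\ref{ab}) give
\[
\sqrt{J_2}\ge\sqrt{j\Delta_n}-u-\ell\sqrt j-\ell\sqrt k\ge(1+\alpha/2)\sqrt{jb_n}-\ell\sqrt k.
\]
Because $(\sqrt{J_2}+\ell\sqrt k)^2\le(1+\alpha/2)(J_2+2k\ell^2/\alpha)$, it follows that
\begin{equation}\label{J2}
J_2\ge J_3:=\bigl\{(1+\alpha/2)jb_n-2k\ell^2/\alpha\bigr\}_+.
\end{equation}
This also holds for $j=0$.

Minus twice the log posterior odds of $\g$ against $\g^0$ equals $\pen(\g)-\pen(\g^0)+J$. For (\ref{post2}),
\[
J=\frac{\widetilde R_\g-\widetilde R_{\g^0}}{\widehat\sigma^2}\ge(1-o(1))J_3-(1+o(1))J_1.
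\]
For (\ref{post}),
\[
J=(n+\nu)\log\frac{1+\widetilde R_\g}{1+\widetilde R_{\g^0}}\ge(n+\nu)\Bigl\{\log\Bigl(1+\frac{\sigma_0^2J_3}{1+R_U}\Bigr)-\frac{\sigma_0^2J_1}{1+R_U}\Bigr\}.
\]
In this case $J_3\le2s_nb_n=o(n)$, so the same lower bound for $J$ results.

Combining this bound with (\ref{pen}) and (\ref{ab})--(\ref{J2}), we find for large $n$ that
\begin{align*}
\pen(\g)-\pen(\g^0)+J&\ge k\bigl\{a_n-(1+\alpha)^2(u+\ell)^2-2\ell^2/\alpha\bigr\}+\frac\alpha4jb_n-L_n\\
&\ge14k\ell^2+9j\ell^2-L_n\ \ge\ 8(j+k)\log p.
\end{align*}
The posterior odds of all $\g\ne\g^0$ therefore add up to at most
\[
\sum_{m\ge1}\binom pmp^{-4m}=(1+p^{-4})^p-1\le2p^{-3}.
\]
This proves the theorem. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:SL}}

Write $w(\g)=\log\det\mathbf W_\g$. For $D$ disjoint from $\g$, the block determinant formula gives
\begin{equation}\label{det}
w(\g\cup D)-w(\g)=\log\det\bigl(\I+\Sigma_D^{1/2}\X_D^TN_\g\X_D\Sigma_D^{1/2}\bigr)\ge0.
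\end{equation}
Here $N_\g=(\I+\X_\g\Sigma_\g\X_\g^T)^{-1}$ satisfies $\I-\PP_\g\preceq N_\g\preceq\I$.

The assumptions of \cite{SL13} provide a constant $c_0\ge1$ such that, with probability tending to one, $\lambda_+(\X_{\g^0}^T\X_{\g^0})\le c_0n$ and, for $|\g|\le r_n$,
\begin{align*}
\X_{\g^0\backslash\g}^T(\I-\PP_\g)\X_{\g^0\backslash\g}&\succeq(n/c_0)\I&&\text{if }\g^0\not\subset\g,\\
\X_{\g\backslash\g^0}^T(\I-\PP_{\g^0})\X_{\g\backslash\g^0}&\succeq(n/c_0)\I&&\text{if }\g^0\subsetneq\g.
\end{align*}
They also give $2\log(\pi_\g/\pi_{\g^0})\le C'$ for a constant $C'$, and $c_j\in[\underline\phi_n,\bar\phi_n]$, where
\begin{gather*}
\log p=o(\log\underline\phi_n),\qquad\|\beta^0\|^2=O(\underline\phi_n),\\
r_n\log p+s_n\log(1+c_0n\bar\phi_n)=o(n\min\{1,\psi_n^2\}).
\end{gather*}
Take $\mathcal F_0=\sigma(\X)$ and $\Gamma=\X^T\X$. Assumptions \ref{A1} and \ref{A2} and condition (\ref{slab}) follow at once, as does $\Delta_n\ge n\psi_n^2/(c_0\sigma_0^2)$.

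Let $|\g|\le t_n$, with $j$ and $k$ as before. Choose $D\subset\g\backslash\g^0$ of size $(k-j)_+$, so that $|\g^0\cup D|\le t_n$. By (\ref{det}),
\[
w(\g^0)+(k-j)\log(1+n\underline\phi_n/c_0)\le w(\g^0\cup D)\le w(\g^0\cup\g)\le w(\g)+j\log(1+c_0n\bar\phi_n).
\]
Thus (\ref{pen}) holds with $a_n=\log(1+n\underline\phi_n/c_0)-C'$ and $b_n=2\log(1+c_0n\bar\phi_n)+C'$. These satisfy $\log p=o(a_n)$ and $s_nb_n=o(n\min\{1,\psi_n^2\})$. Since $H(1)=0$, Assumption \ref{A3} holds, and so does $s_nb_n=o(n)$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm2}}

Write $H=H(\kappa_n)$ and suppose that (\ref{riesz}) holds. Then (\ref{slab}) holds with $C_0=2$. By (\ref{det}),
\[
w(\g)\ge w(\g\cup\g^0)-j\log(1+\kappa_nnp^2)\ge w(\g^0)-4jL_n.
\]
Convexity gives $|\g|^2-s_n^2\ge2s_n(k-j)$. Hence (\ref{pen}) holds with
\[
a_n=(1+\alpha)s_nH+2AL_n,\qquad b_n=a_n+4L_n.
\]

We check Assumption \ref{A3} with $\alpha/8$ in place of $\alpha$. Since $(1+\alpha/8)^3\le1+\alpha$, its first inequality holds once $A$ is large enough in terms of $(\alpha,K)$. For the second,
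\[
(1+\alpha/8)\sqrt{b_n}+\sqrt{s_nH}\le(2+\alpha)\sqrt{s_nH}+2\sqrt{(2A+4)L_n},
\]
so we take $C=2\sqrt{2A+4}$. Finally, $s_n^2H=o(n)$ implies $s_nb_n=o(n)$. Theorem \ref{thm1} gives both conclusions.

The proof of Theorem \ref{thm1} discards only events of vanishing probability and is deterministic afterwards. This gives the stronger statement made after Theorem \ref{thm2}. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm3}}

The risk is nonincreasing in $\Delta$. We may therefore take $\Delta$ equal to each stated bound, and treat the two bounds in (ii) separately. Write $s=s_n$, $\kappa=\kappa_n$, $d=s-1$ and $B=\{1,\ldots,d\}$. Divide $\X$ by $\sqrt n$ and multiply $\beta^0$ by $\sqrt n$. In these units (\ref{riesz}) asks for sparse eigenvalues in $[1,\kappa]$, and the norm constraint reads $\|\beta^0\|^2\le n^3$.

By \cite[Theorem 9.2]{FR13}, an $m\times p$ matrix with all $2r$-sparse eigenvalues in $[1-\delta,1+\delta]$ exists whenever $m\ge C\delta^{-2}r\log p$, for an absolute constant $C$. After rescaling, Assumption \ref{B1} thus provides a fixed matrix $\X_*$ with $\lceil n/2\rceil$ rows, $p$ columns and $2r_n$-sparse eigenvalues in $[1,\min\{\kappa,2\}]$.

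For $\Delta=\frac12\log p$, use the design $\X_*$ padded with zero rows, and let $\beta^0$ be $\sqrt\Delta$ times one of the $p$ coordinate vectors. Then $\Delta_n\ge\Delta$, and each law of $\Y$ has Kullback--Leibler divergence at most $\Delta$ from $N(0,\I)$. By Fano's inequality the risk is at least $1-(\Delta+\log2)/\log p$, which tends to $1/2$.

In the remaining constructions, columns $s+1,\ldots,p$ are taken from $\X_*$ on the last $\lceil n/2\rceil$ rows and vanish elsewhere. Columns $1,\ldots,s$, which we call the active block, vanish on those rows. Unused rows are zero. We compare the hypotheses
\[
\mathsf H_0:\ \beta^0=(\theta,0,0,\ldots,0),\qquad\mathsf H_1:\ \beta^0=(\theta,\psi,0,\ldots,0),
\]
with $\theta\in[n,3n]^d$ and $0<\psi^2=O(s)$. Since $s=o(n)$, the norm constraint holds for large $n$.

Let $G$ be the Gram matrix of the active block, and let $S=\|(\I-\PP_B)\X_s\|^2$. Suppose that
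\begin{equation}\label{valid}
\I\preceq G\preceq\kappa\I,\qquad\psi^2S\ge\Delta.
\end{equation}
Then (\ref{riesz}) holds, because the two blocks are orthogonal. A model that omits an element of $B$ contributes at least $n^2/s\ge\Delta$ to the minimum in (\ref{Delta}). Under $\mathsf H_1$, a model that contains $B$ but omits $s$ contributes $\psi^2S$. Hence $\Delta_n\ge\Delta$ under both hypotheses.

It is therefore enough to construct a mixture of experiments under each hypothesis with two properties. First, (\ref{valid}) holds with probability tending to one. Second, the total variation distance between the two laws of the selector's input tends to zero. The two error probabilities then add up to at least $1-o(1)$.

\textbf{Step I}: \emph{a reflection argument.} Suppose we have a preliminary design $\X'$ on the columns in $B$, with $o(n)$ rows, each a function of the preceding errors. Let $\epsilon'$ be its error vector, $M=\X'^T\X'$ and $m=\X'^T\epsilon'$. Assume that there are a nonrandom $x\in(1,\kappa)$ and a unit vector $u$, determined by $\epsilon'$, such that
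\begin{equation}\label{prelim}
\I\preceq M\preceq\kappa\I,\qquad Mu=xu,\qquad\Pr\bigl(2u^Tm\ge\sqrt{\Delta/q(x)}\bigr)\to1.
\end{equation}
Call the last event $\mathcal D$, and put $\omega=\omega(x)$ and $\psi=\sqrt{\Delta\omega/\kappa}$. Define $v=\sqrt{\Delta x\omega}/(2u^Tm)$ on $\mathcal D$, and $v=0$ otherwise. Then $v^2\le x\omega q(x)=\omega-x$.

Add one more row, equal to $-vu^T$ on $B$ and to $\sqrt{\kappa/x}$ in column $s$. Column $s$ is zero in all other rows. On the plane spanned by $u$ and the $s$th coordinate vector, $G$ acts as
\[
\begin{pmatrix}x+v^2&-v\sqrt{\kappa/x}\\-v\sqrt{\kappa/x}&\kappa/x\end{pmatrix}.
\]
This matrix has determinant $\kappa$ and trace at most $\omega+\kappa/x=1+\kappa$, so its eigenvalues lie in $[1,\kappa]$. On the orthogonal complement of the plane, $G$ agrees with $M$. Also $S=\kappa/(x+v^2)\ge\kappa/\omega$. Thus (\ref{valid}) holds almost surely.

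Under both hypotheses draw $\theta$ uniformly from $[n,2n]^d$. Under $\mathsf H_0$ use the rule just described. Under $\mathsf H_1$ apply the same rule to the negatives of the errors. For each value of $\theta$, both are predictable rules.

Couple the two experiments so that the preliminary errors are $\epsilon'$ under $\mathsf H_0$ and $-\epsilon'$ under $\mathsf H_1$, while all other errors agree. Let $e$ be the error in the added row. The experiments then share the matrix $\X$, the residual sum of squares of the active block, and all responses outside that block.

Least squares on the active block fits the added row exactly. Under $\mathsf H_0$ and $\mathsf H_1$, respectively, it gives
\begin{align*}
\widehat\theta&=\theta+M^{-1}m,&\widehat\beta_s&=\sqrt{x/\kappa}\,(e+vu^Tm/x),\\
\widehat\theta&=\theta-M^{-1}m,&\widehat\beta_s&=\psi+\sqrt{x/\kappa}\,(e-vu^Tm/x).
\end{align*}
On $\mathcal D$, both values of $\widehat\beta_s$ equal $\psi/2+\sqrt{x/\kappa}\,e$. Given the errors, the two laws of $\widehat\theta$ are uniform on translated cubes, and their total variation distance is at most $2\|M^{-1}m\|_1/n$. Since $E\|m\|^2=E\,\tr M\le\kappa d$, we have $E\|M^{-1}m\|_1\le d\sqrt\kappa$.

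The shared quantities and $(\widehat\theta,\widehat\beta_s)$ determine $(\X,\X^T\Y,\Y^T\Y)$. The two laws of this statistic are therefore within total variation distance $\Pr(\mathcal D^c)+2d\sqrt\kappa/n$, which tends to zero.

\textbf{Step II}: \emph{proof of (ii).} Take $\X'=\sqrt{x_0}\,\I_d$ with $x_0$ from (\ref{x0}), and put $x=x_0$ and $u=m/\|m\|$. Then
\[
4q(x)(u^Tm)^2=4\delta_n^2\|\epsilon'\|^2=4\delta_n^2s(1+o_\Pr(1)).
\]
So (\ref{prelim}) holds for $\Delta=(4-\alpha)s\delta_n^2$. The nonzero rows of the active block form an invertible square matrix, and their responses are determined by $\X$ and $(\widehat\theta,\widehat\beta_s)$. The bound of Step I therefore applies to the full data.

\textbf{Step III}: \emph{proof of (i).} Take $\tau$ and $x_*$ from Lemma \ref{lem:H}(ii), and write $f=f_\tau$. For an integer $N$ put $h=\kappa/(N+1)$ and
\[
u_l=f(lh)\Big/\Bigl\{\sum_{i=1}^Nf(ih)^2\Bigr\}^{1/2},\qquad l=1,\ldots,N.
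\]
Define $x$ by
\begin{equation}\label{xN}
\frac1{\kappa-x}=\sum_{l=1}^N\frac{u_l^2}{\kappa-lh}.
\end{equation}
By (\ref{finv}), this says that $f(x)=\sum_lf(lh)^2/\sum_lf(lh)$. As $N\to\infty$, convergence of Riemann sums gives $f(x)\to I_2/I_1$, hence $x\to x_*$. It also gives $h(\sum_lu_l)^2\to I_1^2/I_2$. By Lemma \ref{lem:H}(ii) we can fix $N$, independently of $n$, such that $x\in(1,\kappa)$ and
\begin{equation}\label{choiceN}
4q(x)\,h\Bigl(\sum_lu_l\Bigr)^2>(4-\alpha)H(\kappa).
\end{equation}

The design has $N$ stages. After each stage it stops sampling the direction in which the noise of that stage has accumulated. Let $V_1=\mathbb R^d$. In stage $l$, the rows are $\sqrt h$ times an orthonormal basis of $V_l$. Their contribution to $m$ is $\sqrt h\,g_l$, where $g_l$ is a standard Gaussian vector in $V_l$ given the past. Set $V_{l+1}=V_l\cap g_l^\perp$.

The vectors $g_l$ are mutually orthogonal, and $\|g_l\|^2\sim\chi^2_{d-l+1}$. The Gram matrix $M_0$ of the $N$ stages is $h$ times the sum of the projections onto the $V_l$. Hence $M_0g_l=lh\,g_l$ and $M_0\prec\kappa\I$. Put
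\[
u=\sum_lu_l\frac{g_l}{\|g_l\|},\qquad M=\kappa\I-(\kappa-x)uu^T.
\]
By (\ref{xN}), $(\kappa-x)u^T(\kappa\I-M_0)^{-1}u=1$, which implies $M\succeq M_0$. Complete the preliminary design with the $d$ rows of $(M-M_0)^{1/2}$. It then has at most $(N+1)d=o(n)$ rows, its Gram matrix is $M$, and $Mu=xu$.

Given the past, the last $d$ rows contribute to $u^Tm$ a centered normal variable with variance at most $\kappa$. Therefore
\[
u^Tm=\sqrt h\sum_lu_l\|g_l\|+O_\Pr(1)=\sqrt{sh}\,\Bigl(\sum_lu_l\Bigr)(1+o_\Pr(1)).
\]
By (\ref{choiceN}), condition (\ref{prelim}) holds for $\Delta=(4-\alpha)sH(\kappa)$, and Step I proves (i).

\textbf{Step IV}: \emph{proof of (iii).} As in \cite{L23,KDLMW21}, each row is chosen so that the two hypotheses predict the same mean response. Put $\Lambda=\kappa/4$ and
\[
J=\int_0^\Lambda\frac{y(\Lambda-y)}{\Lambda(1+y)^2}\,dy=\Bigl(1+\frac2\Lambda\Bigr)\log(1+\Lambda)-2.
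\]
Choose $\kappa_0$ so that $\Lambda\ge5$ and $J\ge\max\{32,\ 0.6\log\kappa\}$ for all $\kappa\ge\kappa_0$. Let $\psi^2=dJ/4$ and $N=\lfloor n/(2d)\rfloor$. Define $h$ by $(1+h)^N=1+\Lambda$, so that $h=O(s/n)$. Set $\Lambda_k=(1+h)^k-1$ and $z_k=\sqrt{\Lambda_k-\Lambda_{k-1}}$.

For $k=1,\ldots,N$ and $l\in B$, use a row with $z_k$ in column $l$, with $-z_km_{l,k-1}/\psi$ in column $s$, and with zeros elsewhere. Here $m_{l,0}=0$ and, if $y_{l,k}$ is the response in that row,
\[
e_{l,k}=y_{l,k}-2nz_k,\qquad m_{l,k}=m_{l,k-1}+\frac{z_ke_{l,k}}{1+\Lambda_k}.
\]
This one rule, which involves only observed data, serves for both hypotheses.

Under $\mathsf H_0$ take $\theta_l=2n$. The $e_{l,k}$ are then i.i.d.\ $N(0,1)$. Under $\mathsf H_1$ take $\theta_l=2n+\vartheta_l$ with i.i.d.\ standard normal $\vartheta_l$, so that $\theta\in[n,3n]^d$ with probability tending to one. Now $e_{l,k}$ equals $z_k(\vartheta_l-m_{l,k-1})$ plus a standard normal error. By induction, the law of $\vartheta_l$ given the earlier data is $N(m_{l,k-1},(1+\Lambda_{k-1})^{-1})$. Hence the $e_{l,k}$ are i.i.d.\ $N(0,1+h)$.

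The data of the active block are the same function of the $e_{l,k}$ under both hypotheses. The Kullback--Leibler divergence between the two laws is thus at most $nh^2=O(s^2/n)\to0$, and by Pinsker's inequality their total variation distance tends to zero. It remains to verify (\ref{valid}) under $\mathsf H_0$.

Put $\bar m_l=\Lambda^{-1}\sum_kz_k^2m_{l,k-1}$ and $Q_l=\sum_kz_k^2(m_{l,k-1}-\bar m_l)^2$. The quadratic form of $G$ at $(b,b_s)\in\mathbb R^d\times\mathbb R$ is
\begin{equation}\label{form}
\Lambda\|b-b_s\bar m/\psi\|^2+Sb_s^2,\qquad\text{where }S=\psi^{-2}\sum_lQ_l.
\end{equation}
The $Q_l$ are i.i.d.\ nonnegative quadratic forms in centered Gaussian variables, so $\mathrm{Var}\,Q_l\le2(EQ_l)^2$. The increments of $m_{l,k}$ are independent, which gives
\[
EQ_l=\sum_k\frac{\Lambda_k-\Lambda_{k-1}}{(1+\Lambda_k)^2}\cdot\frac{\Lambda_k(\Lambda-\Lambda_k)}\Lambda\longrightarrow J.
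\]
Hence $S\to4$ in probability, and $\psi^2S\ge\frac12s\log\kappa$ with probability tending to one.

The $\bar m_l$ are i.i.d.\ centered normal variables with variance at most one. Thus $\|\bar m\|^2/\psi^2\le8/J\le1/4$ with probability tending to one. On this event, $\|b-b_s\bar m/\psi\|^2+b_s^2$ is within a factor $2$ of $\|b\|^2+b_s^2$. If also $3\le S\le5$, then (\ref{form}) places the spectrum of $G$ in $[3/2,2\Lambda]\subset[1,\kappa]$. This proves (\ref{valid}) and completes the proof. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:fail}}

Use the experiment of Steps I and II above under $\mathsf H_0$, with $\Delta=s_n\delta_n^2$ and $\theta_l=n$ for all $l$. In the original units the nonzero coefficients equal $\sqrt n$, and $\g^0=B$. Let $U=B\cup\{s_n\}$. Since $\widehat\beta_s=\psi/2+O_\Pr(1)$ and $\psi^2S\ge\Delta$,
\[
R_B-R_U=S\widehat\beta_s^2\ge(1+o_\Pr(1))\Delta/4.
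\]
Also $R_U\sim\chi^2_{n-s_n}$. In the original units the least squares estimate on $U$ has squared norm $O_\Pr(ns_n)$, so $c\ge n^2$ gives $\widetilde R_U\le R_U+O_\Pr(1)$. By (\ref{det}),
\[
\pen(U)-\pen(B)\le\log(1+\kappa nc)+2A\log p=o(s_n).
\]
Since $\widetilde R_B\ge R_B$ and $\Delta=o(n)$, formula (\ref{post}) yields
\[
2\log\frac{p(U|\Z)}{p(B|\Z)}\ge(1+o_\Pr(1))\,s_n\delta_n^2/4,
\]
which tends to infinity in probability. \hfill$\Box$

\end{document}
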